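# Optimal Exponents for Fixed-Basis Minimization of Convex Integral Functionals with Few Unknown Relevant Variables

Claude

*Autonomous unpublished manuscript*

Fixed-basis schemes are studied for convex integral functionals on $[0,1]^d$. The nonnegative integrand involves the values of the unknown function and $r$ of the variables, whose indices are not available when the basis is chosen. Its dependence on these variables is subject to a regularity condition. For fixed $r$, and for all but finitely many cost levels above the optimum, the smallest fixed basis that reaches the level is shown to have size $\Omega((d/\ln d)^k)$ and $O(d^k)$. Here $k$ is the least integer such that the level is reached by a sum of functions of $k$ variables. Neither uniform convexity nor coercivity is assumed, and the basis functions and their coefficients may be unbounded. For finite-valued integrands, sigmoidal networks reach the same level with a number of units independent of $d$. The proof rests on a change-of-measure theorem for arbitrary finite-dimensional spaces of measurable functions.

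## 1. Introduction

A functional optimization problem is usually made finite-dimensional by restricting the unknown to combinations of $n$ basis functions. The Ritz method chooses these functions in advance. The extended Ritz method [1, 2] lets them depend on adjustable inner parameters, as in a neural network. The second choice generally destroys convexity, so one would like to know for which problems it saves basis functions, and how many.

Building on Barron's estimates [3], Gnecco [4] examined this question for functions that depend on only $r\ll d$ of their arguments, with unknown indices ($r$ is called $d'$ there). For fixed $r$, he proved that a fixed basis needs $\Omega(d\,\varepsilon^{-r})$ elements to approximate the corresponding subset of Barron's class within $\varepsilon$. He then transferred the bound to optimization: for each basis, some uniformly convex functional is poorly minimized by it. That functional is chosen after the basis. The result therefore does not say how large a basis a given problem requires, and it does not apply without uniform convexity.

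The present paper addresses both points for the functionals

$$\Phi_S(f)=\int_{[0,1]^d}L\big(x_{S_1},\dots,x_{S_r},f(x)\big)\,dx,\tag{1.1}$$

where $f$ may be vector-valued, $L\ge 0$ is convex in its last argument, and one basis has to serve for every choice $S$ of the indices.

There is an obvious scheme. If a sum of functions of $k$ variables reaches the desired cost, one places its terms on every $k$-tuple of coordinates and obtains $O(d^k)$ basis functions. The main result, Theorem 3.2, shows that *no fixed basis has a better exponent*. If the desired cost is below the infimum over sums of functions of $k-1$ variables, then $\Omega((d/\ln d)^k)$ basis functions are necessary.

Besides convexity and lower semicontinuity, the only assumption on $L$ is the regularity condition (3.2). It admits $\mathcal L_p$-approximation of continuous targets and one-sided penalties. It also admits arbitrary convex losses and pointwise constraints that are constant on the cells of a grid.

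The difficulty is that a small cost need not bound any norm of $f$, so orthogonality arguments do not apply directly. They are replaced by Theorem 2.7. For a space of sufficiently small dimension, and for most $S$, it provides one probability measure under which the cell averages of *all* functions in the space are *exactly* sums of functions of $k-1$ variables. Jensen's inequality then handles every convex integrand.

Section 2 reviews earlier estimates and proves this theorem. Section 3 applies it to functional optimization and makes the comparison with variable-basis schemes. Section 4 discusses what remains open.

## 2. Bounds for Fixed- and Variable-Basis Approximation

All functions are Borel measurable, $\mu$ is Lebesgue measure on $[0,1]^d$, and $[q]=\{1,\dots,q\}$. A *selection* is a tuple $S=(S_1,\dots,S_r)$ of distinct elements of $[d]$, also regarded as a set. We write $x_S=(x_{S_1},\dots,x_{S_r})$ and $S_I=(S_i)_{i\in I}$. Unless a range is indicated, $\operatorname{avg}_S$ is the average over all selections.

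A function has *order at most $k$* if it is a finite sum of functions, each depending on at most $k$ variables. On finite sets, $\mathbb E$ and $\|\cdot\|_p$ refer to the uniform probability. Every $h:[q]^T\to\mathbb R$ has an orthogonal (ANOVA) decomposition $h=\sum_{A\subseteq T}h_A$, where $h_A$ depends only on the variables in $A$ and has mean zero in each of them. The order of $h$ is less than $k$ if and only if $h_A=0$ whenever $|A|\ge k$.

Earlier lower bounds for fixed bases fall into three groups.

The first uses orthogonality and concerns the squared error [3–5]. For particular random bases on the sphere, that error is known to decrease in steps at the sizes $d^k$ [6]. Related width estimates in $\mathcal L_p$, $p<2$, are given in [7] for independent and lacunary systems.

The second group treats other convex losses, but bounds the basis functions and the coefficients [8, 9]. Unrestricted coefficients are allowed in [10], for the different problem of agnostic learning of halfspaces.

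The third group concerns two-valued variables. Sherstov's pattern matrix method [11] converts degree lower bounds for uniform approximation into dimension lower bounds, and it is the closest precedent for the form of Theorem 3.2. Razborov and Sherstov [12] treat sign constraints when a smooth dual certificate exists; see [13] for recent developments. Here, by contrast, the variables are continuous and the costs are general convex integrals.

### 2.1. Two Known Estimates

A *sigmoidal function* is a bounded $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. A *perceptron with $n$ units* is a function $c_0+\sum_{j=1}^n c_j\sigma(\langle a_j,y\rangle+b_j)$; the $c_j$ are vectors in the vector-valued case. Let $\Gamma_C$ consist of the real functions $\varphi(y)=\int e^{i\langle\omega,y\rangle}\widehat F(d\omega)$ with $\int\sup_{y\in[0,1]^r}|\langle\omega,y\rangle|\,|\widehat F|(d\omega)\le C$.

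**Theorem 2.1** (see [3, Theorem 1]). *For each $\varphi\in\Gamma_C$, each sigmoidal $\sigma$, and each $n\ge1$, some perceptron with $n$ units is within $2C/\sqrt n$ of $\varphi$ in $\mathcal L_2([0,1]^r)$.*

The second estimate is a special case of the general hypercontractivity theorem.

**Theorem 2.2** (see [14, Chapter 10]). *Let $\beta>2$, $\beta'=\beta/(\beta-1)$, and $0\le\vartheta\le 1/(q\beta)$. Every $h:[q]^T\to\mathbb R$ satisfies*

$$\sum_{A\subseteq T}\vartheta^{|A|}\|h_A\|_2^2\le\|h\|_{\beta'}^2.\tag{2.1}$$

### 2.2. Bounds on Finite Grids

For each nonempty $I\subseteq[r]$, let $W_I$ be a linear space of functions on $[q]^T$, and let $S$ be a selection contained in $T$. Call $g$ *$S$-balanced over $(W_I)$* if it is a finite sum of products $\psi(z_{S_I})f(z)$, where $f\in W_I$ and $\psi:[q]^I\to\mathbb R$ has mean zero in each argument. For an integer $t\ge 1$, put

$$\rho_t=\sum_{I\ne\emptyset}(\dim W_I)\Big(\frac{q^2}{t}\Big)^{|I|}.\tag{2.2}$$

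The next lemma is the main step. It shows that, when the spaces $W_I$ are small, balanced functions cannot be close to a nonzero constant for most $S$.

**Lemma 2.3.** *Let $T$ be the disjoint union of sets $T_1,\dots,T_r$ of size $t$, and let $\mathcal T=T_1\times\dots\times T_r$. For each $S\in\mathcal T$, let $g_S$ be $S$-balanced over $(W_I)$. For $a\in[q]^r$, let $g_S^a$ be the function on $[q]^{T\setminus S}$ obtained by fixing $z_S=a$. Then*

$$\Big(\operatorname*{avg}_{S\in\mathcal T}|\mathbb E g_S|\Big)^2\le\rho_t\operatorname*{avg}_{S\in\mathcal T}\bigg(\mathbb E_a\Big(\sum_{A\subseteq T\setminus S}2^{|A|}\|(g_S^a)_A\|_2^2\Big)^{1/2}\bigg)^2.\tag{2.3}$$

*Proof.* Collecting terms, write

$$g_S(z)=\sum_{I\ne\emptyset}f_{S,I}^{\,z_{S_I}}(z),\qquad f_{S,I}^a\in W_I\ \ (a\in[q]^I),\qquad \sum_{a_i\in[q]}f_{S,I}^a=0\ \ (i\in I).\tag{2.4}$$

*Step 1: a subspace of small codimension.* For $S\in\mathcal T$ and $z\in[q]^T$, let $[S,z]$ denote the pair $(S,z_{T\setminus S})$. The set $\mathcal P$ of these pairs has $t^rq^{rt-r}$ elements. Give $\mathbb R^{\mathcal P}$ its standard basis $(e_\pi)$ and Euclidean norm $|\cdot|$.

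Let $\mathcal K$ consist of the vectors $c\in\mathbb R^{\mathcal P}$ such that

$$\sum_{S'\in\mathcal T:\ S'_{I^c}=R,\ z_{S'_I}=a}c([S',z])\,f_{S',I}^a=0\quad\text{in }W_I\tag{2.5}$$

for all $I\neq\emptyset$, $R\in\prod_{i\notin I}T_i$, $a\in[q]^I$, and $z\in[q]^T$.

Equation (2.5) does not involve $z_R$. Thus each $I$ contributes at most
$$t^{r-|I|}\,q^{|I|}\,q^{rt-r+|I|}\dim W_I$$
scalar equations. The orthogonal projection $Q$ onto $\mathcal K^\perp$ therefore satisfies

$$\operatorname*{avg}_{\pi\in\mathcal P}|Qe_\pi|^2=\frac{\dim\mathcal K^\perp}{|\mathcal P|}\le\rho_t.\tag{2.6}$$

*Step 2: vectors orthogonal to $\mathcal K$.* Put $\kappa(u,v)=\mathbf 1_{\{u=v\}}-1/q$. For $S,S'\in\mathcal T$, let $J=J(S,S')=\{i:S_i\ne S_i'\}$, and define

$$b_{S,S'}(z_{T\setminus S})=\mathbb E_{z_S}\Big[g_{S'}(z)\prod_{i\in J}\kappa(z_{S_i},z_{S'_i})\Big].\tag{2.7}$$

Fix $\pi=[S,z]$. For $S'\in\mathcal T$, let $\pi_{S'}=[S',z']$, where $z'$ is obtained from $z$ by setting $z'_{S_i}=z_{S'_i}$ for $i\in J$. This pair does not depend on $z_S$. The pairs $\pi_{S'}$ are distinct, and $\pi_S=\pi$. We claim that

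$$v_\pi:=\sum_{S'\in\mathcal T}b_{S,S'}(z_{T\setminus S})\,e_{\pi_{S'}}\in\mathcal K^\perp.\tag{2.8}$$

Take $c\in\mathcal K$, and fix $I$, $R$, and a value of $z_S$. For $a\in[q]^I$, modify $z$ on $S$ to obtain $z^a$, with
$$z^a_{S_i}=a_i\quad(i\in I),\qquad z^a_{S_i}=z_{R_i}\quad(i\notin I).$$
Equation (2.5) for $(I,R,a,z^a)$ runs over those $S'$ with $S'_{I^c}=R$ and $z_{S'_i}=a_i$ for all $i\in I\cap J$. For each of them, $[S',z^a]=\pi_{S'}$.

Multiply this equation by $\prod_{i\in I}\kappa(z_{S_i},a_i)$ and sum over $a$. For a given $S'$, the entries $a_i$ with $i\in I\cap J$ are forced to equal $z_{S'_i}$. The entries with $i\in I\setminus J$ are free. By the zero sums in (2.4), summation against $\kappa(z_{S_i},a_i)$ evaluates such an entry at $z_{S_i}=z_{S'_i}$. Hence

$$\sum_{S':\,S'_{I^c}=R}c(\pi_{S'})\prod_{i\in I\cap J}\kappa(z_{S_i},z_{S'_i})\;f_{S',I}^{\,z_{S'_I}}=0\quad\text{in }W_I.$$

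Evaluate this identity at $z$, and multiply it by $\prod_{i\in J\setminus I}\kappa(z_{S_i},z_{S'_i})$, which depends on $S'$ only through $R$. Summing over $R$ and $I$ and averaging over $z_S$ gives $\langle c,v_\pi\rangle=0$. This proves (2.8).

It follows that
$$b_{S,S}(z_{T\setminus S})=\langle v_\pi,e_\pi\rangle=\langle v_\pi,Qe_\pi\rangle.$$
Since $\mathbb E b_{S,S}=\mathbb E g_S$, the Cauchy–Schwarz inequality and (2.6) give

$$\Big(\operatorname*{avg}_{S\in\mathcal T}|\mathbb Eg_S|\Big)^2\le\rho_t\operatorname*{avg}_{\pi\in\mathcal P}|v_\pi|^2=\rho_t\operatorname*{avg}_{S'\in\mathcal T}\sum_{S\in\mathcal T}\|b_{S,S'}\|_2^2.\tag{2.9}$$

*Step 3: the norms in (2.9).* Fix $S,S'$. Let $H=S\setminus S'$, $j=|H|=|J|$, and $\Delta_Hh=\sum_{A\supseteq H}h_A$. The operator $\Delta_H$ subtracts the mean in each variable of $H$ in turn. For one variable,
$$\mathbb E_u[h(u)\kappa(u,v)]=q^{-1}\big(h(v)-\mathbb Eh\big).$$
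Writing $a_J=z_{S'_J}$ and $\xi=z_{T\setminus(S\cup S')}$, we obtain

$$b_{S,S'}(a_J,\xi)=q^{-j}\,\mathbb E_{a_{J^c}}\big[(\Delta_Hg_{S'}^a)(z_{S_J}=a_J,\ \xi)\big].$$

Fixing $j$ variables increases an $\mathcal L_2$-norm by a factor of at most $q^{j/2}$, so
$$\|b_{S,S'}(a_J,\cdot)\|_2\le q^{-j/2}\,\mathbb E_{a_{J^c}}\|\Delta_Hg_{S'}^a\|_2.$$
On $[q]^J$ one has $\|\cdot\|_2\le q^{j/2}\|\cdot\|_1$. Therefore $\|b_{S,S'}\|_2\le\mathbb E_a\|\Delta_Hg_{S'}^a\|_2$.

For fixed $S'$, the map $S\mapsto H$ is injective, and a set $A$ has $2^{|A|}$ subsets. Minkowski's inequality now yields

$$\Big(\sum_{S\in\mathcal T}\|b_{S,S'}\|_2^2\Big)^{1/2}\le\mathbb E_a\Big(\sum_{A\subseteq T\setminus S'}2^{|A|}\|(g_{S'}^a)_A\|_2^2\Big)^{1/2}.$$

Substitution in (2.9) proves (2.3). □

Averaging out most of the variables replaces the right-hand side of (2.3) by a norm close to that of $\mathcal L_1$.

**Proposition 2.4.** *For every selection $S$, let $g_S:[q]^d\to\mathbb R$ be $S$-balanced over $(W_I)$. If $\beta>2$ and $t$ is an integer with $1\le t\le d/(2rq\beta)$, then*

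$$\big(\operatorname{avg}_S|\mathbb Eg_S|\big)^2\le\rho_t\operatorname{avg}_S\|g_S\|_{\beta'}^2.\tag{2.10}$$

*Proof.* Choose disjoint $t$-element sets $T_1,\dots,T_r\subseteq[d]$ uniformly at random. For $S\in\mathcal T$, the function $\mathbb E[g_S\mid z_T]$ is $S$-balanced over the spaces $\mathbb E[W_I\mid z_T]$, whose dimensions do not exceed those of the $W_I$. Apply Lemma 2.3 to these functions and take expectations over $T_1,\dots,T_r$.

A uniform element $S$ of the random set $\mathcal T$ is a uniform selection. By Jensen's inequality, the expected left-hand side of (2.3) is at least the left-hand side of (2.10).

On the right-hand side, conditioning on $z_T$ retains exactly the components $(g_S^a)_A$ with $A\subseteq T$. Given $S$, the set $T\setminus S$ is a uniform subset of $[d]\setminus S$ of size $rt-r$. It contains a given $A$ with probability at most $(rt/d)^{|A|}$. By Minkowski's inequality and Theorem 2.2, the conditional expectation of the squared term in (2.3) is at most

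$$\bigg(\mathbb E_a\Big(\sum_A(2rt/d)^{|A|}\|(g_S^a)_A\|_2^2\Big)^{1/2}\bigg)^2\le\big(\mathbb E_a\|g_S^a\|_{\beta'}\big)^2\le\|g_S\|_{\beta'}^2.\qquad\square$$

*Remark 2.5.* Lemma 2.3 was suggested by the rank method of Pitassi and Robere [15]. For variables with values $\pm1$, multiplication by the product of the selected variables turns high-order components into low-order ones. That device relies on $z_i^2=1$. The equations (2.5) replace it for arbitrary $q$, as continuous variables require. Random restriction of functions with a moderate ratio of supremum to mean appears in [16].

### 2.3. A Change of Measure

The following normalization is a variant of those of Lewis [17] and Forster [18]. A proof is included because neither integrability nor general position is assumed.

**Lemma 2.6.** *Let $G$ be a space of real functions on $[0,1]^d$ that contains the constants and has dimension at most $D$. Let $\mu(E)\ge\eta>0$ and $M=4D^2/\eta$. There is a probability density $w$, vanishing outside $E$, such that*

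$$\sup|wg|\le M\int|wg|\,d\mu<\infty\qquad(g\in G).\tag{2.11}$$

*Proof.* Put $\alpha=\eta/(2D)$ and start with $E'=E$. Whenever some $g\in G$ is not identically zero on $E'$ and $\mu(E'\cap\{g\ne0\})\le\alpha$, remove $\{g\neq0\}$ from $E'$. Each removal lowers the dimension of $G|_{E'}$. The process therefore stops with $\mu(E')\ge\eta/2$.

Let the components of $u(x)$ form a basis of $G|_{E'}$. Since $G$ contains the constants, $u$ never vanishes; put $v=u/|u|$. For each unit vector $\theta$, the set where $\langle\theta,v\rangle\ne0$ has measure greater than $\alpha$. By compactness of the sphere, there is $\delta>0$ such that $\mu\{x\in E':|\langle\theta,v(x)\rangle|>\delta\}>\alpha$ for every unit $\theta$.

On the symmetric matrices $B\succeq \mathrm{Id}$, consider the continuous function

$$F(B)=\int_{E'}\ln\langle Bv,v\rangle\,d\mu-\frac1M\ln\det B.$$

The integrand is nonnegative. If the largest eigenvalue $\lambda$ of $B$ exceeds $\delta^{-2}$, then
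$$F(B)\ge\alpha\ln(\lambda\delta^2)-\tfrac{\alpha}{2}\ln\lambda,$$
which tends to infinity with $\lambda$. Hence $F$ has a minimizer $B$.

Put $\xi=B^{1/2}u/|B^{1/2}u|$. The right derivative of $F$ at $B$ in the direction $B^{1/2}\theta\theta^\top B^{1/2}$ is nonnegative, so
$$\int_{E'}\langle\theta,\xi\rangle^2d\mu\ge|\theta|^2/M\quad\text{for every }\theta.$$

Let $w_0=1/|B^{1/2}u|$ on $E'$ and $w_0=0$ elsewhere. For each $g\in G$ there is $\theta$ with $w_0g=\langle\theta,\xi\rangle$ on $E'$. Thus $\sup|w_0g|\le|\theta|$ and $|\theta|^2/M\le|\theta|\int|w_0g|\,d\mu$, which gives (2.11) for $w_0$. Taking $g=1$ shows that $w_0$ is bounded, so it can be normalized. □

Divide $[0,1]$ into $q$ intervals of equal length, each closed on the left and the last also closed on the right. Their products are called *$q$-cells*. Let $\bar x\in[q]^d$ record the intervals containing the coordinates of $x$. For $q\ge 2$ and $0<\eta\le1/2$, define

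$$N=N(d,r,q,\eta)=\frac{\eta^4\,d}{512\,r^3q^3\ln(dq/\eta)}.\tag{2.12}$$

**Theorem 2.7.** *Let $1\le k\le r$ and $N\ge1$. Let $V$ be any space of real functions on $[0,1]^d$ with $\dim V\le N^k$, and let $\mu(E)\ge\eta$. There is a probability measure $\nu\ll\mu$, concentrated on $E$, with the following property. For at least a fraction $1-\eta$ of the selections $S$, there is a probability measure $\nu_S\le(1-\eta)^{-2}\nu$ such that*

(i) *$\bar x_S$ is uniformly distributed on $[q]^r$ under $\nu_S$;*

(ii) *every $f\in V$ is $\nu_S$-integrable, and $a\mapsto\mathbb E_{\nu_S}[f\mid\bar x_S=a]$ has order less than $k$.*

*Proof.* Let $n=\dim V$. Let $G$ be spanned by the products $\mathbf 1_{\{\bar x_S=a\}}f$, over all $S$, all $a$, and all $f\in V+\mathbb R$. Since $n+1\le 2N^k\le d^r$, one has $\dim G\le D:=(d^2q)^r$. Take $w$ from Lemma 2.6 and put $\nu=w\mu$. With $\beta=4r\ln(dq/\eta)>2$, the constant in (2.11) satisfies $M\le e^\beta$.

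Put $V_I=\mathbb R$ for $0<|I|<k$, and $V_I=V+\mathbb R$ for $|I|\ge k$. Let $G_S\subseteq G$ be spanned by the products $\psi(\bar x_{S_I})f(x)$, where $I\ne\emptyset$, $f\in V_I$, and $\psi$ has mean zero in each argument. Define

$$\theta_S=\max\Big\{\Big|\int g\,d\nu\Big|:\ g\in G_S,\ \int|g|\,d\nu\le1\Big\}.$$

Choose a maximizer $\tilde g_S$, and put $g_S(z)=\mathbb E_\mu[w\tilde g_S\mid\bar x=z]$. This function is $S$-balanced over the spaces $W_I=\mathbb E_\mu[wV_I\mid\bar x]$. It satisfies $|\mathbb Eg_S|=\theta_S$, $\|g_S\|_1\le1$, and $\|g_S\|_\infty\le M$. Hence $\|g_S\|_{\beta'}\le M^{1/\beta}\le e$.

Take $t=\lfloor d/(2rq\beta)\rfloor=\lfloor64rq^2N/\eta^4\rfloor$. Then $\delta:=rq^2/t\le\eta^4/(32N)$, and

$$\rho_t\le\sum_{j\ge1}\delta^j+n\sum_{j\ge k}\delta^j\le2\delta+2(N\delta)^k\le\frac{\eta^4}{8}.$$

Proposition 2.4 gives $\operatorname{avg}_S\theta_S\le e\sqrt{\rho_t}\le\eta^2$. So $\theta_S\le\eta$ for at least a fraction $1-\eta$ of the selections.

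Fix such an $S$. By the Hahn–Banach theorem in $\mathcal L_1(\nu)$, there is $\zeta$ with $|\zeta|\le\eta$ and $\int g\,d\nu=\int g\zeta\,d\nu$ for all $g\in G_S$. Let $\nu_S$ be the normalization of the positive measure $(1-\zeta)\nu$. Then $\nu_S$ annihilates $G_S$, and
$$\nu_S\le\frac{1+\eta}{1-\eta}\,\nu\le(1-\eta)^{-2}\nu.$$
Every $f\in V$ is $\nu_S$-integrable by (2.11).

By the ANOVA decomposition, $G_S$ contains $\psi(\bar x_S)$ for every $\psi$ of mean zero. This proves (i). It also contains $\psi(\bar x_S)f$ whenever $f\in V$ and $\psi$ is orthogonal to the functions of order less than $k$. In view of (i), the conditional mean of $f$ is orthogonal to every such $\psi$, which proves (ii). □

## 3. Application to Functional Optimization Problems

The unknown function now takes values in $\mathbb R^s$. A fixed-basis scheme takes each of its components from the same space $V$, so that $f\in V^s$.

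### 3.1. Integrands That Are Constant on Cells

**Proposition 3.1.** *Let $\Lambda:[q]^r\times\mathbb R^s\to[0,+\infty]$ be convex and lower semicontinuous in its second argument. If $1\le k\le r$, $N\ge1$, and $\dim V\le N^k$, then*

$$\operatorname{avg}_S\ \inf_{f\in V^s}\int\Lambda(\bar x_S,f(x))\,d\mu\ \ge\ (1-\eta)^4\inf_\varphi\mathbb E_a\Lambda(a,\varphi(a)),\tag{3.1}$$

*where $\varphi:[q]^r\to\mathbb R^s$ ranges over the functions of order less than $k$.*

*Proof.* We may assume that the left-hand side is finite. Take any larger number $\tau$, and choose $f_S\in V^s$ so that the functions $X_S(x)=\Lambda(\bar x_S,f_S(x))$ satisfy $\operatorname{avg}_S\int X_S\,d\mu\le\tau$. By Markov's inequality, the set
$$E=\{x:\operatorname{avg}_SX_S(x)\le\tau/(1-\eta)\}$$
has measure at least $\eta$.

Apply Theorem 2.7 to $E$. Since $\nu$ is concentrated on $E$, we have $\operatorname{avg}_S\int X_S\,d\nu\le\tau/(1-\eta)$. The $X_S$ are nonnegative, so one of the selections for which $\nu_S$ exists satisfies $\int X_S\,d\nu\le\tau/(1-\eta)^2$.

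For this $S$, the function $\varphi(a)=\mathbb E_{\nu_S}[f_S\mid\bar x_S=a]$ has order less than $k$, because the same measure serves all components of $f_S$. By Theorem 2.7(i) and Jensen's inequality,

$$\mathbb E_a\Lambda(a,\varphi(a))\le\int X_S\,d\nu_S\le(1-\eta)^{-4}\tau.\qquad\square$$

The bound does not depend on $s$ or on the growth of $\Lambda$. Since it holds on average over $S$, it also applies to a basis drawn at random independently of $S$.

### 3.2. Comparison between Fixed- and Variable-Basis Schemes

Let $L:[0,1]^r\times\mathbb R^s\to[0,+\infty]$ be convex and lower semicontinuous in its second argument. Call $L$ *regular* if for every $\eta\in(0,1/2]$ there is $q\ge2$ such that

$$(1-\eta)\big(1+L(y',u)\big)\le1+L(y,u)\quad\text{for all }u\text{ and all }y,y'\text{ in the same }q\text{-cell}.\tag{3.2}$$

The following integrands are regular, and so are their finite sums.

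- Any $L$ that, as a function of $y$, is constant on the cells of some grid. This includes closed convex pointwise constraints, and classification losses with labels constant on cells.
- Any $L(y,u)=\ell(u-g(y))$ with $g$ continuous and $\ell\ge0$ convex, provided that $\ln(1+\ell)$ is uniformly continuous. This includes Lipschitz $\ell$ and $\ell=|\cdot|^p$, $1\le p<\infty$.

Let $\Phi_S$ be given by (1.1), and put

$$\Phi(\varphi)=\int_{[0,1]^r}L(y,\varphi(y))\,dy,\qquad\lambda_k=\inf\{\Phi(\varphi):\varphi\text{ has order at most }k\}.\tag{3.3}$$

The numbers $\lambda_0\ge\dots\ge\lambda_r$ do not depend on $d$. By Fubini's theorem, $\lambda_r$ is the infimum of each $\Phi_S$. For $0\le\tau<\infty$, let $n^*(\tau,d)$ be the least $n\ge1$ for which some space $V$ of dimension at most $n$ has the following property: for every $S$, there is $f\in V^s$ with $\Phi_S(f)\le\tau$. If there is no such $n$, put $n^*(\tau,d)=\infty$.

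**Theorem 3.2.** *Let $L$ be regular. For fixed $L$ and $\tau$, the following hold.*

(i) *If $\tau>\lambda_k$, where $0\le k\le r$, then $n^*(\tau,d)\le s\binom rk d^k$.*

(ii) *If $\tau<\lambda_{k-1}$, where $1\le k\le r$, then there is $c=c(L,\tau)>0$ such that, for all sufficiently large $d$,*
$$n^*(\tau,d)\ge c\Big(\frac d{\ln d}\Big)^k.\tag{3.4}$$

(iii) *Statements* (i) *and* (ii) *remain true if the integrals in* (1.1) *and* (3.3) *are replaced by essential suprema.*

*In particular, $\lambda_k<\tau<\lambda_{k-1}$ implies*

$$\lim_{d\to\infty}\frac{\ln n^*(\tau,d)}{\ln d}=k.\tag{3.5}$$

*Proof.* (i) Choose $\varphi(y)=\sum_{|I|=k}\varphi^I(y_I)$ with $\Phi(\varphi)\le\tau$. Evaluate each component of each $\varphi^I$ on every $k$-tuple of distinct coordinates of $x$. The span of these functions contains the components of $\varphi(x_S)$ for every $S$.

(ii) Choose $\eta\in(0,1/2]$ with $(1-\eta)^6(1+\lambda_{k-1})>1+\tau$, and take $q$ from (3.2). Pick a point $y^a$ in each cell and put $\Lambda(a,u)=1+L(y^a,u)$.

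Suppose that $N\ge1$ and $\dim V\le N^k$. Applying (3.2) on each side of (3.1) gives

$$1+\operatorname{avg}_S\inf_{f\in V^s}\Phi_S(f)\ge(1-\eta)^6(1+\lambda_{k-1})>1+\tau.$$

Thus $n^*(\tau,d)>N^k$. Since $N=\Theta(d/\ln d)$, this proves (3.4).

(iii) The proof of (i) is unchanged. For (ii), choose $\eta$, $q$, and $y^a$ as above. Put $\Lambda(a,u)=0$ if $(1-\eta)(1+L(y^a,u))\le1+\tau$, and $\Lambda(a,u)=+\infty$ otherwise.

If $N\ge1$ and a space of dimension at most $N^k$ reached the level $\tau$, the left-hand side of (3.1) would vanish. Some $\varphi$ of order less than $k$ would then satisfy $\Lambda(a,\varphi(a))=0$ for every $a$. By (3.2), this gives $(1-\eta)^2(1+\lambda_{k-1})\le1+\tau$, a contradiction. □

*Remark 3.3.* Function approximation is a special case. Let $g$ be continuous on $[0,1]^r$, let $1\le p\le\infty$, and let $\varepsilon_k$ be the $\mathcal L_p$-distance from $g$ to the functions of order at most $k$. If $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$, then the smallest fixed basis that approximates all the functions $g(x_S)$ within $\varepsilon$ has size $d^{k+o(1)}$.

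The variable-basis side of the comparison follows from standard results. Its quantitative part is the argument of [4, Proposition 3.2(i)].

**Proposition 3.4.** *Let $L$ be regular and finite-valued, let $\sigma$ be a continuous sigmoidal function, and let $\tau>\lambda_r$. There is $n$, independent of $d$ and $S$, such that some perceptron $f$ with $n$ units has integral cost $\Phi_S(f)\le\tau$.*

*If also $s=1$, each $L(y,\cdot)$ is $K$-Lipschitz, and $\Phi$ has a minimizer in $\Gamma_C$, where $K,C>0$, then $n=\lceil(2KC/(\tau-\lambda_r))^2\rceil$ suffices.*

*Proof.* Take $\eta$ small in (3.2), and nearly minimize $L(y^a,\cdot)$ on each cell. This gives a function $\varphi$, constant on cells, with $\Phi(\varphi)<\tau$. Perceptrons are uniformly dense in the continuous functions on the cube [19]. Hence $\varphi$ is the almost everywhere limit of a uniformly bounded sequence of perceptrons.

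Each $L(y,\cdot)$ is continuous, and (3.2) shows that $L$ is bounded on bounded sets. By dominated convergence, one of these perceptrons has cost less than $\tau$. Substituting $y=x_S$ does not change its number of units. The last statement follows from Theorem 2.1. □

The explicit constants in (2.12) also allow $r$ to grow with $d$. The next example shows that a superpolynomial number of fixed basis functions may be needed merely to improve on the zero function by a constant factor.

**Proposition 3.5.** *Let $\ell:\mathbb R\to[0,\infty)$ be convex with $\ell(u)\to0$ as $u\to+\infty$, as are the hinge, logistic, and exponential losses. Put*
$$\chi(y)=\operatorname{sgn}\cos\big(2\pi(y_1+\dots+y_r)\big),\qquad L(y,u)=\ell(\chi(y)u).$$

(i) *For every sigmoidal function, the infimum of $\Phi_S$ over perceptrons with $2r$ units is $0$.*

(ii) *Fix $\eta\in(0,1/2]$ and let $r=\lfloor d^{1/7}\rfloor$. For sufficiently large $d$, every $V$ with $\dim V\le d^{r/8}$ satisfies*
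$$\operatorname{avg}_S\inf_{f\in V}\Phi_S(f)\ge(1-\eta)^5\ell(0).$$

*Proof.* (i) The function $\operatorname{sgn}\cos2\pi v$ has $2r$ jumps on $[0,r]$. Use one increasingly steep unit for each jump. This gives perceptrons converging boundedly and almost everywhere to $K\chi$, for any $K>0$. Their costs tend to $\ell(K)$, which is arbitrarily small for large $K$.

(ii) Let $q=2\lceil(r+1)/\eta\rceil$. On the cell $a$, the sum of the variables lies in $[b/q,(b+r)/q]$, where $b=\sum_i(a_i-1)$. Let $\gamma(a)$ be the sign of $\cos2\pi v$ on this interval if the cosine has no zero there, and let $\gamma(a)=0$ otherwise.

The function $\gamma$ depends only on $b$ modulo $q$, and changes sign under $b\mapsto b+q/2$. Thus it has mean zero in each $a_i$. It vanishes on a fraction at most $2(r+1)/q\le\eta$ of the cells.

The integrand $\Lambda(a,u)=|\gamma(a)|\ell(\gamma(a)u)$ is a minorant of $L$. If $\varphi$ has order less than $r$, then $\mathbb E[\gamma\varphi]=0$. Jensen's inequality on $\{\gamma\ne0\}$ gives $\mathbb E_a\Lambda(a,\varphi(a))\ge(1-\eta)\ell(0)$.

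Finally, $N=\Theta(d^{1/7}/\ln d)$, which exceeds $d^{1/8}$ for large $d$. Apply Proposition 3.1 with $k=r$. □

### 3.3. Coercive Functionals and the Role of the Assumptions

Under quadratic coercivity, the classical orthogonality argument used in [3, 4] gives the same exponents without a logarithm. It also allows functionals that involve derivatives or nonlocal terms, so it is recorded here for comparison.

Let $\Phi:\mathcal L_2([0,1]^r)\to(-\infty,+\infty]$ be convex and lower semicontinuous. For $f\in\mathcal L_2([0,1]^d)$, define $\Phi_S(f)$ by applying $\Phi$ to $f$ as a function of $x_S$ and integrating over the other variables. Define $\lambda_k$ and $n^*$ as before, using square-integrable functions throughout.

**Proposition 3.6.** *Suppose that $\Phi(\varphi)\ge c_1\|\varphi\|_2^2-c_2$ with $c_1>0$. If $\lambda_k<\tau<\lambda_{k-1}$, then $n^*(\tau,d)=\Theta(d^k)$.*

*Proof.* The upper bound is proved as in Theorem 3.2(i).

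The set $\{\Phi\le\tau\}$ is convex and weakly compact, and it is disjoint from the closed subspace of functions of order less than $k$. Hence there are $\delta>0$ and a unit vector $\psi=\sum_{|I|\ge k}\psi_I$ such that $\langle\psi,\varphi\rangle\ge\delta$ whenever $\Phi(\varphi)\le\tau$.

Suppose that $f_S\in V$ and $\Phi_S(f_S)\le\tau$ for all $S$. Coercivity gives $\|f_S\|_2\le R$, with $R$ independent of $d$. Jensen's inequality gives $\Phi(\mathbb E[f_S\mid x_S])\le\tau$. Thus $\|\Pi\,\psi(x_S)\|_2\ge\delta/R$, where $\Pi$ is the orthogonal projection onto $V$.

Let $S$ range over a product of $r$ disjoint sets of $m=\lfloor d/r\rfloor$ indices. For each $I$, the $m^{|I|}$ functions $\psi_I(x_{S_I})$ are orthogonal and have norm at most $1$. Bessel's inequality and the triangle inequality give $\delta/R\le2^r(\dim V/m^k)^{1/2}$. □

*Remark 3.7.* Theorem 3.2 does not extend to noncoercive functionals involving derivatives. For $r=1$ and $\Phi(\varphi)=\int(\varphi'-1)^2$, one has $\lambda_0=1$ and $\lambda_1=0$. Yet the single function $x_1+\dots+x_d$ is optimal for every $S$.

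Convexity cannot be dropped either. Let $r=1$ and $b(y)=\mathbf 1_{\{y\ge1/2\}}$. Put $L(y,u)=0$ if $u\in\mathbb Z+b(y)/10+[0,1/90]$, and $L(y,u)=1$ otherwise. Then $\lambda_0=1/2$ and $\lambda_1=0$. However, for $h(x)=\sum_j10^{-j}b(x_j)$, the multiple $10^{i-1}h$ has cost zero when $S=(i)$.

## 4. Discussion

For a regular convex integrand with $r$ unknown relevant variables, the numbers $\lambda_0,\dots,\lambda_r$ determine the growth exponent of the best fixed basis at every other cost level above the optimum. These numbers are defined by problems in $r$ variables only. The exponent is always an integer, and it is attained by basis functions that depend on few coordinates. Irregular basis functions and arbitrarily large coefficients cannot lower it.

For finite-valued integrands, this also settles the comparison with sigmoidal schemes as $d\to\infty$. Above $\lambda_0$, the constant function is a sufficient basis. At every level strictly between $\lambda_r$ and $\lambda_0$, perceptrons need a bounded number of units, whereas fixed bases obey (3.4). The comparison counts basis functions and does not address the cost of finding the inner parameters.

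Three questions remain open. The factor $(\ln d)^k$ between the two bounds is absent under quadratic coercivity, and it is not known whether it can be removed in general. The exponent at the levels $\tau=\lambda_k$ is not determined here. Finally, the proof uses the independence of the variables, so correlated features would require a further argument.
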